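# The Price of Adaptivity Is Rarely Paid: Instance-Optimal Simple Regret at Most Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that minimize simple regret without knowing how many arms are good must hedge over this number, and their known guarantees lose logarithmic factors at every budget. We show that the loss is necessary only at rare budgets. Our benchmark is an oracle that knows the budget $T$ and all the mean rewards, but not the order of the arms. We propose an anytime algorithm called Sliding Brackets. On *every* Gaussian instance, and for 99% of budgets on the logarithmic scale, its simple regret is within a constant factor of the oracle's at the *same* budget, up to an additive $T^{-\gamma}$. Here $\gamma$ is arbitrary, and the constant depends only on $\gamma$. We also determine how rare the exceptions are. The fraction of scales at which the algorithm needs a $\lambda$-fold budget to catch up is at most $\lambda^{-1}\operatorname{polylog}\lambda$, and no algorithm can guarantee a fraction of smaller order than $\lambda^{-1}$.

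## 1 Introduction

A learner faces $n$ arms with means $1\ge\mu_1\ge\dots\ge\mu_n\ge0$, presented in uniformly random order. After $T$ adaptively chosen pulls it returns an arm $J_T$. With $\Delta_i=\mu_1-\mu_i$, its simple regret (Bubeck et al., 2009) is
$$\mathrm{SReg}_T=\mathbb E[\Delta_{J_T}].$$
An arm is $\epsilon$-good if $\Delta_i\le\epsilon$, and $g(\epsilon)$ counts such arms.

Katz-Samuels and Jamieson (2020) and Zhao et al. (2023) showed that having many good arms makes this problem much easier, even in the data-poor regime $T\le n$. Their algorithms, BUCB and Bracketing Sequential Halving (BSH), search within random subsets of arms called brackets. The right bracket has about $n/g(\epsilon)$ arms. As this size is unknown, they divide the budget equally among about $\log T$ sizes.

Let $\mathrm{SReg}^*_T$ be the least simple regret of any algorithm designed for the given means and budget. Can a single algorithm attain $\mathrm{SReg}^*_T$ up to a constant? It cannot do so at all budgets, and the obstruction is logarithmic (Theorem 6). This appears to justify the equal split. It leaves open, however, how often one instance can enforce the logarithm.

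We make two contributions. The first is an algorithm, Sliding Brackets (SB), with the following guarantee. For all $\eta,\gamma>0$, every Gaussian instance and every $L$,
$$\mathrm{SReg}_T\le C(\eta,\gamma)\big(\mathrm{SReg}^*_T+T^{-\gamma}\big)\tag{1}$$
holds throughout all but $\eta L$ of the ranges $[2^\ell,2^{\ell+1})$, $1\le\ell\le L$ (Theorem 4). There is no assumption on the means and no extra budget, and the constant does not depend on $n$.

The second is the frequency of the exceptions. With a $\lambda$-fold budget, SB reaches accuracy $O(\mathrm{SReg}^*_T+T^{-1/2})$ with probability $0.9$ at all but a $\tilde O(1/\lambda)$ fraction of these ranges (Corollary 5). Every algorithm misses an $\Omega(1/\lambda)$ fraction on some instance (Theorem 6).

**Table 1.** Guarantees in the data-poor regime. The parameter $\beta$ is the tail exponent of the means.

| Algorithm | Instances | Loss in the guarantee | Inputs besides the noise level |
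|---|---|---|---|
| SiRI (Carpentier and Valko, 2015) | polynomial tails | constant if $\beta<2$, else logarithmic factors | $\beta,\delta,T$ |
| BUCB | all | at least logarithmic factors | $\delta$ |
| BSH | all | logarithmic factors | none |
| SB (ours) | all | constant at most budgets | none |

Both results come from an amortization. An elimination run reveals how many arms remain tied at the top of its bracket, and so certifies a bracket size below which nothing more can be gained. SB concentrates its budget just above this size. It pays a large factor only when the right size jumps by many doublings at once. The right size only grows and never exceeds $T$, so all the jumps together amount to $O(\log T)$ doublings.

Related work is in Appendix A, and all proofs are in Appendices B and C.

## 2 Preliminaries

Rewards are independent and 1-sub-Gaussian. An instance is *Gaussian* if arm $i$ has law $\mathcal N(\mu_i,1)$. We define $\mathrm{SReg}^*_T$ as the infimum of the simple regret on the Gaussian instance over all algorithms making at most $T$ pulls. The infimum is taken separately for each instance and each $T$. *Scale* $\ell$ is the range of budgets $[2^\ell,2^{\ell+1})$.

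**Sample complexity.** Let $G_j$ be the set of $2^{-j}$-good arms, and put $p_j=|G_j|/n$ and $b_j=\log_2(1/p_j)$. Thus $b_j=0$ for $j\le0$. For a nonnegative vector $x$, let
$$\mathcal E(x)=\sum_jx_j\ln\frac{e\|x\|_1}{x_j}=\inf\Big\{\sum_jx_jz_j:\ \sum_je^{-z_j}\le e^{-1}\Big\}.\tag{2}$$
The second form is Gibbs' inequality. It shows that $\mathcal E$ is homogeneous and nondecreasing in each coordinate. Define
$$H_k=\frac1{p_k}\,\mathcal E\big((4^jp_j)_{j=0}^k\big).$$
This adapts the gap-entropy complexity of Chen and Li (2016) to many good arms. We have $H_0=1$ and $H_k\ge\max\{4^k,1/p_k\}$, and both $H_k$ and $p_kH_k$ are nondecreasing. For $\ell\ge0$ put
$$k(\ell)=\max\{k:H_k\le2^\ell\},\qquad\epsilon_\ell=2^{-k(\ell)}.$$
Then $k(\ell)\le\ell/2$ and $b_{k(\ell)}\le\ell$.

**Median Elimination.** Given a set $S$, an accuracy $\epsilon\le1$ and $\delta\le1/2$, Median Elimination makes $O(|S|\epsilon^{-2}\ln(1/\delta))$ pulls. With probability at least $1-\delta$, it returns an arm within $\epsilon$ of the best in $S$ (Even-Dar et al., 2006). The appendix of Zhao et al. (2023) gives a procedure with this guarantee for sub-Gaussian rewards.

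**Notations.** The letters $c,C$ denote positive universal constants that may change between occurrences. Subscripted constants are fixed.

## 3 Sliding Brackets

SB has three layers. The first processes one bracket. As in Chen, Li and Qiao (2017), each step receives an error probability proportional to its workload. Each step also reports a *certificate*, which measures how small a fraction of the bracket is still in contention.

> **Algorithm 1: Eliminate$(b,B,\delta)$**, for $\delta\le1/100$.
>
> Set $u=\lceil8\ln(1/\delta)\rceil$, $N=u2^b$ and $j=4$. Draw a bracket $S$ of $N$ arms uniformly with replacement. Repeat the following step.
>
> 1. Put $w=4^j|S|$ and $\delta'=\delta w/B$. Stop if $S$ is empty, if $w>B$, or if charging $C_0w\ln(2/\delta')$ for this step would take the total charge above $B$.
> 2. Run Median Elimination on $S$ with parameters $(2^{-j},\delta')$, obtaining an arm $a$.
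> 3. Compute an empirical mean $\hat v$ of $a$ and an empirical mean $\hat\mu_i$ of every $i\in S$, each from $\lceil2\cdot4^j\ln(2/\delta')\rceil$ fresh pulls.
> 4. Report $a$, the *value* $\hat v-2^{-j}$, and the *certificate* $\lfloor\log_2\frac{N}{4|S|+u}\rfloor$.
> 5. Delete every $i$ with $\hat\mu_i<\hat v-3\cdot2^{-j}$. If more than half of $S$ remains, increase $j$ by one.

We choose $C_0\ge1$ so that the charge covers the pulls of a step. Repeated draws of an arm are treated as distinct arms. Ties are broken by order of drawing, so labels play no role.

The second layer slides a window of bracket sizes along the certificates. Let
$$\omega_{d,i}=\frac1{2(d+1)^2(i+2)\log_2^2(i+2)},\qquad\text{so that}\quad\sum_{d,i\ge0}\omega_{d,i}\le1.$$

> **Algorithm 2: Slide$(T)$.**
>
> For stages $d=\lfloor\log_2T\rfloor,\dots,1,0$:
>
> 1. Let $\hat b$ be the maximum of $0$ and all certificates from earlier stages.
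> 2. For each $i\ge0$ with $\omega_{d,i}T\ge1$, run Eliminate$(\hat b+i,\ \omega_{d,i}T,\ \omega_{d,i}/320)$.
>
> Return the reported arm of largest value, or a random arm if there is none.

The third layer raises the confidence and removes the need to know the budget.

> **Algorithm 3: Sliding Brackets (SB).**
>
> For $T=1,2,4,\dots$, spend $T$ rounds on the following tournament.
>
> 1. Put $T_d=\lfloor T/(2^{d+3}(d+1)^2)\rfloor$. Form the complete binary tree on the depths $d\ge0$ with $T_d\ge1$.
> 2. The candidates of a node at depth $d$ are the output of a fresh run of Slide$(T_d)$ and the winners of its children. Pull each candidate $T_d$ times. The empirically best one is the node's winner.
>
> Always recommend the root winner of the last completed tournament, or a random arm if there is none.

A tournament makes at most $\sum_d2^d\cdot4T_d\le T$ pulls.

To state the guarantee, define the *jump* at scale $\ell\ge1$ by
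$$D_\ell=\big(b_{k(\ell)}-b_{k(\ell-1)-3}\big)\,\mathbf 1\{k(\ell)>k(\ell-1)\},$$
and put $D_0=0$. With $\psi(x)=(x+2)\log_2^4(x+2)$, the *overhead* is
$$\Lambda_\ell=\max_{0\le d\le\ell}2^{-d/2}\psi(D_{\ell-d}).$$

**Theorem 1.** *Let $\Phi(x)=2\exp(-c_0x/\ln^4(x+e))$. On every instance, for all $t\ge1$ and $\ell\ge0$, SB satisfies*
$$\mathbb P(\Delta_{J_t}>9\epsilon_\ell)\le\Phi\Big(\frac t{2^\ell\Lambda_\ell}\Big).$$

The proof is in Appendix B.3. This is a uniform $\epsilon$-error probability bound in the sense of Zhao et al. (2023), with no hidden logarithms. The cost of adaptation is $\Lambda_\ell$, which is usually bounded.

**Lemma 2.** *On every instance, for all $L\ge1$ and $\lambda\ge2$,*
$$\sum_{\ell\le L}D_\ell\le4L,\qquad\big|\{1\le\ell\le L:\Lambda_\ell>\lambda\}\big|\le CL\,\frac{\ln^4\lambda}\lambda.$$
*If $g(2\epsilon)\le Ag(\epsilon)$ for all $\epsilon$, then $\Lambda_\ell\le\psi(1+4\log_2A)$ for every $\ell$.*

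The proof is in Appendix B.4.

**Polynomial gap instances.** The instances $\Delta_i=(i/n)^\alpha$, $i\ge2$, satisfy the last condition with $A=2^{1+1/\alpha}$. Their overhead is therefore bounded at every scale. For $\alpha>1/2$ we also have $H_k=O_\alpha(4^k)$. So SB returns an $\epsilon$-good arm with probability $0.9$ after $O_\alpha(\epsilon^{-2})$ pulls, with no factor of $\log n$ or $\log(1/\epsilon)$.

## 4 Simple Regret at Most Budgets

To compare SB with the oracle, we need a lower bound that loses only a constant and that holds when the means are known.

**Theorem 3.** *If an algorithm with budget $T$ returns a $2^{-k}$-good arm of a Gaussian instance with probability at least $1/2$, then $T+4^k\ge cH_k$.*

The proof is in Appendix C.2. Nothing is assumed about the algorithm on other instances. We can now state the main result.

**Theorem 4.** *For all $\eta,\gamma>0$ there is a constant $C(\eta,\gamma)$ with the following property. On every Gaussian instance and for every $L\ge1$, all but at most $\eta L$ of the scales $\ell\in\{1,\dots,L\}$ are such that SB satisfies (1) for every $T\in[2^\ell,2^{\ell+1})$.*

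**Corollary 5.** *Fix a Gaussian instance and integers $\lambda\ge2$ and $L\ge1$. For all but $CL\ln^4(\lambda)/\lambda$ of the budgets $T=2,4,\dots,2^L$, SB satisfies*
$$\mathbb P\big(\Delta_{J_{\lambda T}}\le72(\mathrm{SReg}^*_T+T^{-1/2})\big)\ge0.9.$$

Both proofs are in Appendix C.3.

**Lower bounds.** The exceptional scales cannot be removed.

**Theorem 6.** *Fix any algorithm, which may be told $n$ and its budget. For all integers $\lambda,L\ge1$ and all $K\ge2$, there is a Gaussian instance on which*
$$\mathbb P\big(\Delta_{J_{\lambda T}}>K(\mathrm{SReg}^*_T+T^{-1/2})\big)\ge\tfrac12$$
*for at least $\lfloor cL/(\lambda\ln K)\rfloor$ of the budgets $T=2,4,\dots,2^L$.*

The proof is in Appendix C.4. Taking $K=72$ shows that Corollary 5 is optimal up to $\ln^4\lambda$. Taking $\lambda=1$ shows that no algorithm satisfies Theorem 4 with $\eta=0$ and $\gamma\ge1/2$. Taking $\lambda$ proportional to $L$ gives the logarithmic worst case mentioned in the introduction.

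**Implications for infinitely many arms.** Suppose the means of Gaussian arms are drawn independently from a reservoir distribution on $[0,1]$, and regret is measured from the top of its support. Then Theorem 4 remains true, with $\mathrm{SReg}^*_T$ the regret of the Bayes-optimal policy for that reservoir.

To see this, apply the theorem to the first $n$ draws and let $n\to\infty$. A run of fixed length depends on boundedly many arms, so the regret of each fixed algorithm converges by the strong law for U-statistics. Then pass to a subsequence along which the exceptional subset of $\{1,\dots,L\}$ is constant. In particular, on every reservoir,
$$\liminf_{T\to\infty}\frac{\mathrm{SReg}_T}{\mathrm{SReg}^*_T+T^{-\gamma}}\le C(\tfrac12,\gamma).$$

## 5 Conclusion

At most budgets, knowing the instance improves simple regret by only a constant factor, as long as the regret is at least polynomially small. We make no claim about exponentially small regret, where further trade-offs appear (Carpentier and Locatelli, 2016).

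Three questions remain. The first is to close the $\ln^4\lambda$ gap between Corollary 5 and Theorem 6. The second is to drop the knowledge of the noise level, which Sequential Halving does not need. The third is to find a practical version of SB, since our constants are large.

# Appendix

## A Related work

**Simple regret with many arms.** Hedging over bracket sizes goes back to Hyperband (Li et al., 2018). The closest work is Zhao et al. (2023), whose bounds are tight up to logarithmic factors on natural families of instances. Carpentier and Valko (2015) study reservoirs with polynomial tails, and Pilliat (2025) treats general reservoirs up to logarithmic factors. Jamieson et al. (2016) study adaptation to an unknown fraction of good arms and an unknown gap. That two-level problem is the building block of Theorem 6.

**Gap entropy.** The conjecture of Chen and Li (2016) was proved by Aronow et al. (2026) and Yao et al. (2026). It concerns a unique best arm and algorithms that must be correct on all instances. Their lower bounds use that requirement, so they do not apply to our oracle. Algorithm 1, apart from its certificates, follows Karnin et al. (2013) and Chen, Li and Qiao (2017). The exchange of two arms in Appendix C.1 is a form of an argument of Simchowitz et al. (2017).

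**High confidence.** Boosting the success probability at an iterated-logarithmic cost is due to Grossman and Moshkovitz (2016), and Gong and Sellke (2023) found the sharp rate for Bernoulli reservoirs. Our tournament is a simple variant of this idea.

## B Sliding Brackets

### B.1 One bracket

**Lemma 7.** *Fix $k\ge4$. With probability at least $1-10\delta$, a run of Eliminate$(b,B,\delta)$ has the following properties.*

*(a) Every reported arm has mean at least its value.*

*(b) If some certificate is at least $b_k$, then some value is at least $\mu_1-4\cdot2^{-k}$.*

*(c) If $b=\lceil b_k\rceil$ and $B\ge C_1u^2H_k$, then some value is at least $\mu_1-4\cdot2^{-k}$ and some certificate is at least $b_{k-3}-8$.*

*Proof.* Call an estimate inaccurate if its error exceeds the current $2^{-j}$. This has conditional probability at most $\delta'$. The executed steps satisfy $\sum w\le B$, so $\sum\delta'\le\delta$. Let $N_j$ count the members of the initial bracket that lie in $G_j$. Consider three events.

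1. In every step, Median Elimination succeeds, $\hat v$ is accurate, and at most a quarter of the $\hat\mu_i$ are inaccurate.
2. At most half of the $N_k$ members in $G_k$ ever receive an inaccurate $\hat\mu_i$.
3. If $Np_k\ge u$, then $N_k\ge Np_k/2$, and $N_j\le4Np_j$ for all $0\le j\le k$.

By Markov's inequality, the first two fail with probabilities at most $6\delta$ and $2\delta$. For the third, group the indices by $r=\lfloor\log_2(p_j/p_k)\rfloor$. For the upper bounds it suffices that $N_j\le2Np_j$ for the smallest index in each group. Chernoff's bounds give a failure probability of at most $e^{-u/8}+\sum_{r\ge0}e^{-2^ru/3}\le2\delta$.

Assume all three events. Claim (a) is immediate. Suppose $Np_k\ge u$, and consider a step with $j\le k$. An accurately estimated arm of $G_k$ survives it, because
$$\hat\mu_i\ge\mu_1-2\cdot2^{-j}\ge\hat v-3\cdot2^{-j}.$$
So $S$ contains at least $Np_k/4$ members of $G_k$, and Median Elimination returns an arm of gap at most $2\cdot2^{-j}$. Thus
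$$|S|\ge Np_k/4\quad\text{and}\quad\hat v\ge\mu_1-3\cdot2^{-j}\qquad\text{whenever }j\le k.\tag{3}$$

(b) The certificate gives $Np_k\ge4|S|+u$. By (3), its step has $j>k$. An earlier step therefore had $j=k$, and (3) bounds the value of that step.

(c) Now $u\le Np_k<2u$. By (3), for $j\le k$, every accurately estimated survivor lies in $G_{j-3}$. A step that increases $j$ therefore has $|S|\le4N_{j-3}\le16Np_{j-3}$. Every other step at least halves $S$. Hence the successive steps with a given $j\in\{4,\dots,k\}$ have $w\le W_j,\,W_j/2,\,W_j/4,\dots$, where $W_j=16N4^jp_{j-4}$. With $W=\sum_jW_j$,
$$W\le\mathcal E((W_j)_j)\le2^{12}Np_kH_k\le2^{13}uH_k.$$
For large $C_1$ we have $W\le B$. The function $w\ln(2B/(\delta w))$ increases on $(0,B]$, so the total charge of these steps is at most
$$C\sum_jW_j\ln\frac{2B}{\delta W_j}\le C\Big(\mathcal E((W_j)_j)+uW+\sqrt{WB}\Big)\le B,$$
again for large $C_1$. So the run executes the step that raises $j$ above $k$. Its value is bounded by (3). It has $4|S|+u\le65Np_{k-3}$, which bounds its certificate. ∎

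### B.2 Following the certificates

**Lemma 8.** *If $T\ge C_22^\ell\Lambda_\ell$, then Slide$(T)$ returns an $8\epsilon_\ell$-good arm with probability at least $15/16$.*

*Proof.* We may assume $k:=k(\ell)\ge4$. Apply Lemma 7 to each run, conditionally on the earlier runs, with the index $k$. For a run of stage $d\le\ell$, apply it also with the index $k(\ell-d)$ if that is at least 4. All the conclusions hold with probability at least $1-20/320$, and we assume them.

We claim that, for $0\le s\le\ell$, the value of $\hat b$ resulting from the stages $d\ge\ell-s$ is at least $b_{k(s)-3}-8$. We use induction on $s$. The claim is immediate if $k(s)\le3$ or $k(s)=k(s-1)$. Otherwise, consider the $\hat b$ used in stage $d=\ell-s$.

*Case 1: $\hat b>\lceil b_{k(s)}\rceil$.* The claim already holds.

*Case 2: $i:=\lceil b_{k(s)}\rceil-\hat b\ge0$.* By induction, $i\le D_s+9$. Run $(d,i)$ has $u\le C(d+1)\log_2(i+2)$, and $H_{k(s)}\le2^{\ell-d}$. Hence
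$$\frac{C_1u^2H_{k(s)}}{\omega_{d,i}}\le C(d+1)^42^{\ell-d}\psi(D_s)\le C_22^\ell\Lambda_\ell\le T$$
for large $C_2$. Lemma 7(c) gives the claim.

Now take the first $s$ with $k(s)=k$. In Case 1, an earlier certificate exceeds $b_k$, and Lemma 7(b) applies. In Case 2, Lemma 7(c) applies. Either way some value is at least $\mu_1-4\cdot2^{-k}$. By Lemma 7(a), so is the mean of the returned arm. ∎

### B.3 Proof of Theorem 1

The last completed tournament has $t/4\le T\le t$. Write $\epsilon=\epsilon_\ell$, $x=t/(2^\ell\Lambda_\ell)$ and $\tau=C_22^\ell\Lambda_\ell\ge\epsilon^{-2}$. Let $h$ be the largest integer with $T_h\ge20(h+1)^2\tau$. If no $h\ge1$ qualifies, then $x$ is bounded, and $\Phi(x)\ge1$ for small $c_0$. Otherwise, maximality gives $2^h\ge cx/\ln^4(x+e)$.

For $d\le h$ we have $T_d\ge2^{h-d}T_h$. So at depth $d$, a candidate beats a given one that is better by $\epsilon/(h+1)$ with probability at most
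$$\exp\Big(-\frac{T_d\epsilon^2}{4(h+1)^2}\Big)\le e^{-5\cdot2^{h-d}}.$$
Let $P_d$ be the probability that a winner at depth $d$ has gap above $(9-\frac d{h+1})\epsilon$. Lemma 8 and the independence of the two children give
$$P_h\le\tfrac1{16}+2e^{-5},\qquad P_d\le P_{d+1}^2+2e^{-5\cdot2^{h-d}}.$$
By induction, $P_d\le\frac142^{-2^{h-d}}$. The case $d=0$ proves the theorem. ∎

We record a refinement. The three candidates at the root are independent, and each of them competes against the winner of a child. So, for $h\ge1$, every root candidate $A$ and every arm $a$ with $\Delta_a>9\epsilon_\ell$ satisfy
$$\mathbb P(A\text{ wins}\mid A=a)\le P_1+e^{-5\cdot2^h}\le\Phi(x).\tag{4}$$

### B.4 Proof of Lemma 2

When $k(\ell)>k(\ell-1)$, the jump $D_\ell$ is the sum of $b_j-b_{j-1}$ over $k(\ell-1)-2\le j\le k(\ell)$. A given $j$ occurs for at most one such $\ell$ with $k(\ell-1)<j$, and for at most three with $k(\ell-1)\in\{j,j+1,j+2\}$. Hence $\sum_{\ell\le L}D_\ell\le4b_{k(L)}\le4L$.

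By Markov's inequality, at most $CL\ln^4(\lambda)/\lambda$ indices $\ell\le L$ have $\psi(D_\ell)>\lambda$. Applying this to $2^{d/2}\lambda$ and summing over $d\ge0$ gives the second claim.

For the last claim, suppose $j:=k(\ell-1)+1\le k(\ell)$. Then $p_j/p_{k(\ell)}\le H_{k(\ell)}/H_j<2$. Therefore $D_\ell\le1+b_j-b_{j-4}\le1+4\log_2A$. ∎

## C Simple Regret at Most Budgets

### C.1 Exchanging two arms

Give the arms independent Brownian motions $W_a$ with drifts $-\Delta_a$. The $s$-th reward of arm $a$ is $\mu_1+W_a(s)-W_a(s-1)$. Let $\tau_a$ be its total number of pulls. This is a stopping time of $W_a$ once the other paths, the order of the arms and the algorithm's randomness are given. Put
$$\sigma_{a,j}=4^j\wedge\inf\{s:|W_a(s)|=2^j\},\qquad e_{a,j}=\mathbb P(\tau_a\ge\sigma_{a,j}).$$
We say that $a$ *leaves box $j$* in the round of its $\lceil\sigma_{a,j}\rceil$-th pull. The probability $e_{a,j}$ that this happens is nonincreasing in $j$.

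Fix two arms $a,a'$ and condition on the positions of all the others. The two arms occupy the remaining positions $v,v'$ in one of two equally likely ways. Stop the paths at these positions at bounded stopping times $\rho,\rho'$. By Girsanov's formula, the likelihood ratio of the two arrangements is
$$\exp\Big((\Delta_{a'}-\Delta_a)\big(W_v(\rho)-W_{v'}(\rho')\big)+\tfrac12(\Delta_{a'}^2-\Delta_a^2)(\rho-\rho')\Big).\tag{5}$$

**Lemma 9.** *Consider any algorithm with budget $T$ and output $J$. Let $j\ge0$ and $a,a'\in G_j$, and let $\bar\Delta_j$ be the average gap in $G_j$.*

*(a) $e_{a,j}\le14e_{a',j}$ and $\mathbb E\tau_a\ge4^{j-1}e_{a,j}$.*

*(b) $\mathbb P(J=a)\le56(1+T4^{-j})/|G_j|$.*

*(c) If $16T\le4^j$, then $\mathbb E\Delta_J\ge\bar\Delta_j/52$.*

*Proof.* (a) Stop both paths at their times $\sigma_{\cdot,j}$. Then (5) and its inverse are at most $e^{5/2}<13$. The stopped paths and the remaining data determine which of the two positions, if either, leaves box $j$ first. So $a$ leaves first with probability at most $13e_{a',j}$. If $a$ leaves but is not first, then $a'$ leaves too. This proves the first claim.

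Before $\sigma_{a,j}$, the process $W_a(s)^2+s$ has drift $2-2\Delta_aW_a(s)\le4$. At $\sigma_{a,j}$ it is at least $4^j$. Optional stopping at $\tau_a\wedge\sigma_{a,j}$ gives the second claim.

(b) Append $4^j$ pulls of $J$. By (a), $\mathbb P(J=a)\le e_{a,j}\le56\cdot4^{-j}\mathbb E\tau_{a'}$. Average over $a'\in G_j$.

(c) If $\mathbb P(J\in G_j)\le1/2$, the regret is at least $2^{-j-1}\ge\bar\Delta_j/2$. Otherwise, let $U$ be the event that no arm of $G_j$ leaves box $j$. By (a), $\mathbb P(U^c)\le4^{1-j}T\le1/4$, so some $a\in G_j$ has $\mathbb P(J=a,U)\ge1/(4|G_j|)$. On $U$, the run sees only the stopped paths of the two exchanged arms. So (5) gives $\mathbb P(J=a')\ge1/(52|G_j|)$ for every $a'\in G_j$. ∎

### C.2 Proof of Theorem 3

Append $4^k$ pulls of the output, and let $m=|G_k|$. Some $a\in G_k$ has $e_{a,k}\ge1/(2m)$. By Lemma 9(a),
$$e_{a,j}\ge\frac1{28m}\qquad\text{for all }0\le j\le k\text{ and }a\in G_j.\tag{6}$$
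Define the shells $Z_j=G_j\setminus G_{j+1}$ for $j<k$, and $Z_k=G_k$. Put
$$y_j=4^j|Z_j|/m,\qquad t_j=\sum_{a\in Z_j}\mathbb E\tau_a.$$
Then $\sum_jt_j\le T+4^k$. By (6) and Lemma 9(a), $t_j\ge y_j/112$.

**Step 1: reduction to shells of equal weight.** We have $4^jp_j/p_k=\sum_{i\ge j}4^{j-i}y_i$. If $z$ is feasible in (2), then so is $z'_j=1+\min_{i\ge j}(z_i+i-j)$. Using $z'$ shows that $H_k\le4\mathcal E(y)$.

For $w\ge0$, let $\mathcal J_w=\{j:2^{-w-1}<y_j/\|y\|_1\le2^{-w}\}$. Then
$$\mathcal E(y)\le\sum_w(w+2)\sum_{j\in\mathcal J_w}y_j.$$
Fix a large universal $M_0$. The classes with $|\mathcal J_w|<M_02^{w/2}$ contribute $O(\|y\|_1)=O(\sum_jt_j)$ in total. Fix any other class $\mathcal J=\mathcal J_w$, and put $M=|\mathcal J|$ and $\theta=\lfloor(\ln M)/15\rfloor$. Since $\theta\ge c(w+2)$, it suffices to prove
$$t_j\ge c\theta y_j\quad\text{for at least }M/4\text{ indices }j\in\mathcal J.\tag{7}$$
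The estimates below hold because $M\ge M_0$.

**Step 2: a reference shell.** Let $f$ be the $\lceil M/2\rceil$-th smallest element of $\mathcal J$, and let $F=Z_f$. Since $\|y\|_1\ge y_k=4^k$, every $j\in\mathcal J$ has $y_j\ge4^k/(2M^2)$. Also $k-f\ge M/3$. Hence
$$|Z_j|\ge\frac{m4^{M/3}}{2M^2}\ge mM\qquad(j\in\mathcal J,\ j\le f).\tag{8}$$
Let $e_j$ be the average of $e_{a,j}$ over $a\in F$, and let $s=\lceil2\log_2\theta\rceil$. At least $M/3$ indices $j\in\mathcal J$ satisfy $j\le f-s$, and we consider only these.

If $e_j\ge\theta/m$, then $t_j\ge\theta y_j/56$ by Lemma 9(a). Among the indices with $e_j<\theta/m$, at most $s\theta\sqrt M\le M/12$ violate
$$e_j-e_{j+s}\le M^{-1/2}/m,\tag{9}$$
as one sees by telescoping in each residue class modulo $s$. So it remains to prove $t_j\ge c\theta y_j$ under (9).

Put $t=\theta4^j$, and divide $[-2\theta2^j,\theta2^j)$ into bins of length $2^j$. For $a\in G_j$, the variable $W_a(t)$ has variance $t$ and mean in $[-\theta2^j,0]$. It lies in the union of the bins with probability at least $1/2$. It lies in each bin with probability at least $(2\pi\theta)^{-1/2}e^{-2\theta}\ge M^{-1/5}$.

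Fix a bin $I$. Let $X$ and $Y$ count the arms of $F$ and of $Z_j$, respectively, with $W_a(t)\in I$. Let $X'$ and $Y'$ count those that also have $\tau_a>t$.

**Step 3: arms of $F$ are kept even when they fall in $I$.** Let $\phi\ge M^{-1/5}$ be the $\mathcal N(0,t)$ measure of $I$, and let $a\in F$. Then $\Delta_at\le2^j$. Both unconditionally and given the past at $\sigma_{a,j}$, the variable $W_a(t)$ is Gaussian with mean in $[-2^{j+1},2^{j+1}]$ and variance in $[t-4^j,t]$. On $[-2\theta2^j,2\theta2^j]$, every such density is within a universal factor of the $\mathcal N(0,t)$ density. Therefore
$$\mathbb EX\le C\phi|F|,\qquad\mathbb P(\tau_a\ge\sigma_{a,j},\,W_a(t)\in I)\ge c\phi e_{a,j}.$$
For $\sigma_{a,j+s}\le t$ to occur, the driftless part of the path must move by $\theta^22^j/2$ after $\sigma_{a,j}$. This has conditional probability at most $4e^{-\theta^3/8}\le1/M$. Hence
$$\mathbb P(\sigma_{a,j}\le\tau_a\le t)\le e_{a,j}-e_{a,j+s}+e_{a,j}/M.$$
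Subtracting and averaging over $F$, and using (6) and (9), we get
$$\frac{\mathbb EX'}{|F|}\ge\Big(c\phi-\frac1M\Big)e_j-\frac{M^{-1/2}}m\ge\frac{c\phi}{56m}.$$
Thus $\mathbb EX'/\mathbb EX\ge c/m$.

**Step 4: transfer to $Z_j$.** Let $a\in F$ and $a'\in Z_j$, and use (5) with $\rho=\rho'=t$. On the event $V$ that both paths end in $I$, the ratio and its inverse are at most $e$. The stopped paths and the remaining data determine which position, if either, first receives a $(t+1)$-th pull. As in Lemma 9(a),
$$\mathbb P(V,\tau_a>t)\le(1+e)\,\mathbb P(V,\tau_{a'}>t).$$
Summing over pairs gives $\mathbb E[X'Y]\le4\mathbb E[XY']$.

Each of $X$ and $Y$ is a sum of independent indicators, with mean at least $mM^{4/5}$ by (8). By Chebyshev's inequality, the events $Y<\mathbb EY/2$ and $X>2\mathbb EX$ each have probability at most $\xi=4M^{-4/5}/m$. So
$$\tfrac12\,\mathbb EY\,(\mathbb EX'-|F|\xi)\le8\,\mathbb EX\,\mathbb EY'+4|F||Z_j|\xi.$$
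Divide by $\mathbb EX\,\mathbb EY$, and use $|F|\le M^{1/5}\mathbb EX$ and $|Z_j|\le M^{1/5}\mathbb EY$. This gives
$$8\,\frac{\mathbb EY'}{\mathbb EY}\ge\frac{\mathbb EX'}{2\,\mathbb EX}-\frac{18M^{-2/5}}m\ge\frac cm.$$
Summing over the bins yields $\sum_{a\in Z_j}\mathbb P(\tau_a>t)\ge c|Z_j|/m$. Hence $t_j\ge c\theta y_j$, which proves (7). ∎

### C.3 Proofs of Theorem 4 and Corollary 5

We first show that there is a universal integer $c_1\ge1$ such that
$$\epsilon_{\ell+c_1}\le8\max\{\mathrm{SReg}^*_T,\,T^{-1/2}\}\qquad\text{for }T\in[2^\ell,2^{\ell+1}).\tag{10}$$
This is trivial if $\mathrm{SReg}^*_T>1/4$. Otherwise take the largest $k\ge0$ with $2^{-k}\ge4\,\mathrm{SReg}^*_T$ and $4^k\le T$. By Markov's inequality, some algorithm meets the hypothesis of Theorem 3. So $H_k\le CT\le2^{\ell+c_1}$, and (10) follows from the maximality of $k$.

*Proof of Corollary 5.* By Theorem 1 and (10), the conclusion holds at $T=2^\ell$ whenever $\lambda\ge C\Lambda_{\ell+c_1}$. Lemma 2 counts the other scales. ∎

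*Proof of Theorem 4.* Put $R_s=\mathrm{SReg}^*_{2^s}+2^{-\gamma s}$. For $s\ge1$ let
$$x_s=D_s+\big(k(s)-k(s-1)\big)+\log_2(R_{s-1}/R_s).$$
All three terms are nonnegative, and $\sum_{s\le L'}x_s\le(\gamma+6)L'$ for every $L'\ge1$ by Lemma 2.

Write $\ell'=\ell+c_1$. Call $\ell$ *regular* if $x_{\ell'-d}\le M(d+1)^2$ for all $0\le d<\ell'$. By Markov's inequality for each $d$, at most $2(\gamma+6)(L+c_1)/M$ scales $\ell\le L$ are irregular. Choose $M=M(\eta,\gamma)\ge1$ so that this is at most $\eta L$. From now on, constants may depend on $M$.

Fix a regular $\ell$ and $T\in[2^\ell,2^{\ell+1})$, and let $k=k(\ell')$. For $0\le d\le\ell'$, regularity gives
$$\Lambda_{\ell'-d}\le C(d+1)^3,\qquad\epsilon_{\ell'-d}\le2^{Md^3-k},\qquad R_{\ell'-d}\le2^{Md^3}R_{\ell'}.\tag{11}$$
For integers $r<4$ put $\pi_r=1$. For $4\le r\le k$ put $d=\lfloor((r-4)/M)^{1/3}\rfloor$ and
$$\pi_r=\Phi\Big(\frac T{2^{\ell'-d}\Lambda_{\ell'-d}}\Big)\le C\exp(-2^{d/2}).$$
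The right side decays faster than $e^{-P(r)}$ for every polynomial $P$. Since $9\epsilon_{\ell'-d}\le2^{r-k}$, Theorem 1 gives $\mathbb P(\Delta_{J_T}>2^{r-k})\le\pi_r$.

**Case 1: $\mathrm{SReg}^*_T\ge T^{-1/2}$.** By (10),
$$\mathrm{SReg}_T\le2^{-k}\Big(1+\sum_{r=0}^k2^{r+1}\pi_r\Big)\le C2^{-k}\le C\,\mathrm{SReg}^*_T.$$

**Case 2: $\mathrm{SReg}^*_T<T^{-1/2}$.** Let $j^*$ be the least integer with $4^{j^*}\ge16T$. Then $k\ge j^*-6$ by (10). By Lemma 9(b) and (c), the arms of $G_{j^*}$ contribute at most $C\bar\Delta_{j^*}\le C\,\mathrm{SReg}^*_T$ to the regret.

Now let $j=j^*-q$ with $1\le q\le j^*$, and let $a\in G_j\setminus G_{j+1}$. Then $\Delta_a>2^{q-7-k}$. Apply Lemma 9(b) to each root candidate and multiply by (4). This gives
$$\mathbb P(J_T=a)\le C4^q\pi_{q-7}/|G_j|.$$
(When $\pi_{q-7}\ge1$, Lemma 9(b) alone suffices.) Next, $\bar\Delta_j\le52R_{\max\{\ell-2q,0\}}$. This follows from Lemma 9(c) if $2q\le\ell$, and from $R_0\ge1$ otherwise. By (11), the arms outside $G_{j^*}$ therefore contribute at most
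$$C\sum_{q=1}^{j^*}4^q\,2^{M(2q+c_1)^3}\,\pi_{q-7}\,R_{\ell'}\le CR_{\ell'}\le C\big(\mathrm{SReg}^*_T+T^{-\gamma}\big).\qquad∎$$

### C.4 Proof of Theorem 6

**The instances.** Let $Q=\lceil C_3\lambda\ln K\rceil$ with $C_3$ large, and let $R=\lfloor L/(7Q)\rfloor$. We may assume $R\ge1$. For integers $i_r\in[Q,2Q)$ to be chosen, put
$$T_r=64^{Qr},\qquad h_r=2^{-i_r}T_{r-1}^{-1/2},\qquad q_r=\frac1{T_rh_r^2}=4^{i_r-3Q}\le4^{-Q}.$$
The index $i_{R+1}$ is arbitrary. Each arm has a level in $\{0,\dots,R\}$. Level $r$ has mean $v_r=h_1+\dots+h_r$, and a fraction $P_r=q_1\cdots q_r$ of the arms has level at least $r$. Note that
$$2^{-4Q}\le\frac{h_{r+1}}{h_r}\le4^{-Q},\qquad v_R-v_r\le2h_{r+1}\le2^{1-Q}T_r^{-1/2},\qquad T_r^{-1/2}\le2^{-Q}h_r.$$
Fix in advance a power of two $n$ so large that all $nP_r$ are integers and $(\lambda2^L+1)^2/n\le1/100$.

**The oracle.** Fix $1\le r\le R$ and let $4^k=T_r$, so that $p_k=P_r$. The vector $(4^jp_j/p_k)_{j\le k}$ splits into geometric blocks of ratio 4, according to the value of $p_j$. The block with $p_j=P_r$ has entries at most $T_r$. If $p_j=P_{s-1}$ with $s\le r$, then $2^{-j}\ge h_s$, so that block has entries at most $T_sP_s/P_r\le4^{s-r}T_r$. Hence $H_k\le CT_r$ by (2). By Lemma 7, a run of $CT_r$ pulls finds an arm of level at least $r$ with probability at least $0.9$.

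Let $\mathcal A_{r,m}$ make $m$ such runs. It pulls each output $T_r$ times and returns the first one whose empirical mean exceeds $v_r-h_r/2$. If there is none, it runs $\mathcal A_{r-1,5Q}$. The algorithm $\mathcal A_{0,m}$ returns any arm.

Each run yields an arm that passes this test with probability at least $1/2$. An arm at distance $y\ge h_r$ below $v_r$ passes with probability at most $e^{-T_ry^2/8}$. So the regrets $\rho_{r,m}$ of these algorithms satisfy $\rho_{0,m}\le2h_1$ and
$$\rho_{r,m}\le2h_{r+1}+mh_re^{-4^Q/8}+2^{-m}\rho_{r-1,5Q}.$$
By induction, $\rho_{r,5Q}\le3h_{r+1}$. With $m=\lceil\log_2K\rceil+3$ we get $\rho_{r,m}\le h_r/(2K)$, using at most $C_4T_r\ln K$ pulls, where $C_4\ge2$ does not depend on $C_3$.

Let $2^{\ell_r}$ be the least power of two above $C_4T_r\ln K$. The $\ell_r$ are distinct, are at most $7Qr\le L$, and do not depend on the indices $i_s$. Moreover,
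$$K\big(\mathrm{SReg}^*_{2^{\ell_r}}+2^{-\ell_r/2}\big)<h_r.\tag{12}$$

**Choosing $i_r$.** We treat the arms met by the given algorithm as independent draws, at a cost of $1/100$ in total variation. Suppose $i_1,\dots,i_{r-1}$ are chosen. Let $t=\lambda2^{\ell_r}$. For large $C_3$ we have $t\le QT_r/1000$.

Let $\mathbb P_0$ be the law of a run with budget $t$ when levels are truncated at $r-1$. For each arm of level $r-1$, let $W_a$ now be the Brownian path of its rewards centered at $v_{r-1}$, and let $W_a^*=\max_{s\le\tau_a}|W_a(s)|$. Each of the $Q$ choices of $i_r$ gives a pair $(h,q)$. Let $N_h$ count the arms with $W_a^*\ge1/h$. The values $h^{-2}$ form a geometric sequence of ratio 4, so Doob's inequality gives
$$\sum_hh^{-2}\,\mathbb E_0N_h\le\tfrac43\,\mathbb E_0\sum_a(W_a^*)^2\le\tfrac{16}3t.$$
Since $h^{-2}=qT_r$, we can choose $i_r$ with $q\,\mathbb E_0N_h\le1/100$.

Mark each arm of level $r-1$ independently with probability $q$. Under $\mathbb P_2$, marked arms have an additional drift $h$. This is the instance truncated at level $r$. Under $\mathbb P_1$, they have this drift only until $|W_a|$ reaches $1/h$.

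Consider an observer who sees the run, the levels truncated at $r-1$ and the pulled parts of the paths, but not the marks. Under $\mathbb P_1$, the likelihood ratio of a mark is at most $e$, so each mark has posterior probability at most $3q$ at all times. The observed paths therefore have conditional drift at most $3qh$. By Girsanov's formula, the divergence of the observations under $\mathbb P_1$ from those under $\mathbb P_0$ is at most $(3qh)^2t/2\le Q4^{-Q}$. By Pinsker's inequality, their total variation distance is at most $1/100$.

Under $\mathbb P_1$, the probability that a marked arm is returned or has $W_a^*\ge1/h$ is thus at most
$$\mathbb E_1\min\{1,\,3q(N_h+1)\}\le3q(\mathbb E_0N_h+1)+\tfrac1{100}\le\tfrac1{10}.$$
The runs under $\mathbb P_1$ and $\mathbb P_2$ can be coupled to agree unless a marked arm has $W_a^*\ge1/h$. So under $\mathbb P_2$, an arm of level $r$ is returned with probability at most $1/10$.

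Whatever the later indices are, the later levels change each mean by at most $2h_{r+1}$. The resulting divergence is at most $2th_{r+1}^2\le Q4^{-Q}$. On the final instance, the algorithm therefore returns an arm of level below $r$ with probability at least $1/2$. Such an arm has gap at least $h_r$. By (12), each of the $R$ budgets $2^{\ell_r}$ has the required property. ∎
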